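# Testing Sufficiency for Transfer Learning with Many Source Classes: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Features learned from a source classification task are sufficient for a target task if they keep everything the covariates say about the target response. For logistic models, this means that the target coefficient lies in the span of the source coefficients. The existing test requires a bounded number of source classes and an almost exact estimate of this span. We determine the minimax separation rate, up to constants, for every dimension $p$, every number of classes $K+1\le p$, and all target and source sample sizes $n$ and $N$. We assume bounded coefficients, roughly balanced classes, sub-Gaussian covariates and a linearity condition. That condition holds when the covariates are Gaussian, marginally or within classes, with one well-conditioned unknown covariance matrix. Under the null hypothesis, the coefficients expressing the target through the source have bounded norm. If there are $m$ source observations per class and $n\ge m\ge\sqrt{pK}$, the squared rate is $\sqrt{pK}/\{m\log^2(eK)\}$. If $K$ and $n/\sqrt p$ grow at least as powers of $p$, the rate tends to zero exactly when $N\ge p^{1/2-o(1)}K^{3/2}$. This can be far smaller than the number $pK$ of source parameters. The optimal test runs in polynomial time, and the lower bound already holds for Gaussian classes with identity covariance.

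## 1. INTRODUCTION

An analyst with few labelled observations often borrows features from a classifier trained on another dataset. That classifier is frozen, and only a simple model, called the head, is fitted on top of it. It is then natural to ask whether the borrowed features are enough, or whether the original covariates still hold useful information.

Lin et al. (2023) turned this question into a hypothesis test. Their source is a multinomial logistic regression with $K+1$ classes and coefficient matrix $\mathbb B$. Their target is a binary logistic regression with coefficient $\theta\in\mathbb R^p$. Transfer learning is called sufficient if $\theta$ belongs to the column space $\mathcal S(\mathbb B)$. They estimate $\mathbb B$, fit the head, and check the residuals with a statistic in the style of Lan et al. (2014). The statistic is asymptotically normal under the null hypothesis when $n^2p/N\to0$. Their eigenvalue conditions also force $K$ to stay bounded. They leave the case of smaller source samples open and give no theory for power.

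Useful sources, however, have many classes. In their ImageNet example, $K=999$ and $p\ge2048$, with about 1281 images per class. The source model therefore has more parameters than observations. In such a regime the estimated span can be far from $\mathcal S(\mathbb B)$. A large residual may then mean that the source task is inadequate, or only that it has been learned badly. The first calls for a different task and the second for more data of the same kind. We ask how much data is needed to tell the two apart.

Two lines of research are related to this question. The first concerns testing and representation learning in regression. With a known span, the problem resembles signal detection, whose squared rate is $\sqrt p/n$ (Ingster et al., 2010). Gao and Wang (2022) test the equality of two regression vectors. Tripuraneni et al. (2021) and Cai et al. (2026) estimate a subspace shared by many tasks. None of these papers tests membership in a span that is too noisy to be estimated.

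The second line estimates nonsmooth functionals by polynomial approximation, with lower bounds by moment matching (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019). Kong and Valiant (2018) use polynomial approximation, and Verzelen and Gassiat (2018) use moment matching, to study explained variance under an unknown design covariance. Two papers are closest to ours in technique. Thépaut and Verzelen (2021) estimate functionals of the singular values of a noisy matrix. They identify the scale $\sqrt{pK}$ for squared singular values, as well as logarithmic gains beyond it. Our functional depends on the singular vectors too. Lu (2026) estimates one dense regression coefficient by combining resolvents, and proves optimality with randomly oriented spikes. That work treats one sample in the proportional regime. We use these general principles, but we know of no earlier minimax result for sufficiency testing with growing $K$.

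Our main result is as follows. Let $R\ge1$ bound the norm of the head under the null hypothesis, and define

$$
m=\frac{N}{K+1},\qquad s=\frac{\sqrt{pK}}{m},\qquad \Lambda=\sqrt K\min\Big(1,\frac{R^2n}{m}\Big),\qquad L=1+\frac{\log(\Lambda\vee1)}{\log(e+s)}. \tag{1.1}
$$

Under the boundedness, tail and linearity conditions of Section 2.1, the smallest detectable distance $\rho_*$ from $\theta$ to $\mathcal S(\mathbb B)$ satisfies

$$
\rho_*^2\asymp \min(1,\Psi),\qquad\text{where}\quad \Psi=\frac{\sqrt p}{n}+\frac{R^2(s\wedge1)}{L^2}. \tag{1.2}
$$

This holds for all $n$, $N$, $R\ge1$ and $1\le K<p$. The first term of $\Psi$ is the cost of a finite target sample. The second is the cost of not knowing the source. It is smaller than the squared error $p/m$ of a single class mean, by a factor of order $\sqrt{p/K}\log^2(eK)$ when $R$ is fixed and $n\ge m\ge\sqrt{pK}$. Sufficiency can thus be tested well before the features can be learned.

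The test is based on the ridge residual of the target on the true source features. We attach random complex weights to the observations. These remove the bias of every polynomial statistic at once, without knowledge of the noise distribution. This gives an accurate estimate of the residual at penalties of order $s$, which we extrapolate toward zero penalty. For the lower bound, we construct a prior under which the hidden singular vectors have a Gaussian posterior, up to a harmless truncation.

Section 2 sets out the model and develops the test. Section 3 proves that its rate is optimal and derives the required source sample size. Section 4 discusses what remains open. All proofs are in the Appendix.

## 2. TRANSFER LEARNING MODEL

### 2.1. The Testing Problem

We observe $n$ independent copies of a target pair $(X,Y)\in\mathbb R^p\times\{0,1\}$. Independently, we observe $N$ independent copies of a source pair $(X^*,Y^*)\in\mathbb R^p\times\{0,\dots,K\}$. The two models are

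$$
P(Y=1\mid X)=\frac{\exp(X^\top\theta)}{1+\exp(X^\top\theta)},\qquad 
P(Y^*=k\mid X^*)=\frac{\exp(a_k+X^{*\top}\beta_k)}{\sum_{j=0}^K\exp(a_j+X^{*\top}\beta_j)}. \tag{2.1}
$$

We normalize $\mathbb B=(\beta_0,\dots,\beta_K)$ by $\sum_k\beta_k=0$. This gives the same column space as the choice of a base class. Define

$$
\mu=E\{(2Y-1)X\},\qquad M=(\mu_0,\dots,\mu_K),\qquad \mu_k=(K+1)E\big[X^*\mathbf 1\{Y^*=k\}\big].
$$

We write $\|\cdot\|$ for the Euclidean or operator norm. The sub-Gaussian norm of a random vector $V$ is $\|V\|_{\psi_2}=\sup_{\|u\|=1}\inf\{t>0:E\exp((u^\top V)^2/t^2)\le2\}$. Fix $\tau\ge3$. We consider all distributions that satisfy (2.1) and the following conditions.

- **(C1)** $1\le K<p$, $\|\mathbb B\|\le\tau$ and $\|\theta\|\le\tau$.
- **(C2)** $\|X\|_{\psi_2}\le\tau$. For each $k$, $P(Y^*=k)\le\tau/(K+1)$, and the conditional law of $X^*$ given $Y^*=k$ has sub-Gaussian norm at most $\tau$.
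- **(C3)** $M=\Sigma\mathbb BH$ and $\mu=\kappa\Sigma\theta$ for some square matrices $\Sigma,H$ and some scalar $\kappa$. The norms of $\Sigma$, $H$, $\kappa$ and of their inverses are at most $\tau$.

Condition (C1) contains the bound on $\mathbb B$ used by Lin et al. (2023). It does not require $\mathbb B$ to have full rank, and it does not relate $p$ to the sample sizes. Condition (C2) asks for light tails and for no dominant class. Condition (C3) plays the role of the linearity condition in inverse regression (Li, 1991). None of $\Sigma$, $H$ and $\kappa$ needs to be known. Lin et al. (2023) do not assume (C3), so their conditions and ours are not nested. Two standard designs satisfy all three conditions.

- **(G)** Both $X$ and $X^*$ are $N(0,\Sigma)$, and the responses follow (2.1).
- **(D)** Both responses are uniform, $X^*\mid Y^*=k\sim N(\Sigma\beta_k,\Sigma)$, and $X\mid Y\sim N\{(Y-1/2)\Sigma\theta,\Sigma\}$.

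Design (G) has the Gaussian covariates used in their simulations. Design (D) is the model of linear discriminant analysis.

**Proposition 1.** *Let $1\le K<p$. Suppose that $\|\mathbb B\|$, $\|\theta\|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are at most $\tau_0$, and in design (G) also that $\max_k|a_k|\le\tau_0$. Then both designs satisfy (2.1) and (C1)–(C3), with $\tau$ depending only on $\tau_0$.*

Appendix A contains the proof. For $R\ge1$ and $\rho>0$, we test

$$
H_0(R):\ \theta=\mathbb B\gamma\ \text{ for some }\|\gamma\|\le R\qquad\text{against}\qquad H_1(\rho):\ \operatorname{dist}\{\theta,\mathcal S(\mathbb B)\}\ge\rho .
$$

The proofs of Lin et al. (2023) also take $\gamma$ to be bounded, and Section 3.1 shows that some such restriction is necessary. If the nonzero singular values of $\mathbb B$ are at least $\tau/R$, then $H_0(R)$ is simply the hypothesis $\theta\in\mathcal S(\mathbb B)$.

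Fix $\alpha\in(0,1/4]$. Let $\rho_*$ be the infimum of those $\rho$ for which some test has both error probabilities at most $\alpha$, uniformly under (C1)–(C3). Tests may be randomized. The alternative is empty for $\rho>\tau$, so $\rho_*\le\tau$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\tau$ and $\alpha$.

### 2.2. Estimating the Residual Curve

Define the residual curve

$$
F(z)=\min_\gamma\big\{\|\mu-M\gamma\|^2+z\|\gamma\|^2\big\}=z\,\mu^\top(MM^\top+zI)^{-1}\mu,\qquad z>0.
$$

By (C3), for every $z>0$,

$$
F(z)\le\tau^4R^2z\ \text{ under }H_0(R),\qquad F(z)\ge\rho^2/\tau^4\ \text{ under }H_1(\rho). \tag{2.2}
$$

We therefore want to estimate $F(z)$ at a small value of $z$.

The curve also shows what goes wrong with estimated features. Take design (D) with $\Sigma=I$ and exactly $m$ observations in each class. The matrix $\widehat M$ of class means satisfies $E\|\mu-\widehat M\gamma\|^2=\|\mu-M\gamma\|^2+(p/m)\|\gamma\|^2$. The best fixed head on these features thus leaves the residual $F(p/m)$. This can be of order $\min(1,p/m)$ even under the null hypothesis.

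To reach smaller penalties, set $A=(\sqrt n\,\mu,\sqrt m\,M)\in\mathbb R^{p\times(K+2)}$. Label its columns $\star,0,\dots,K$, and let $e_\star,e_0,\dots,e_K$ be the coordinate vectors. The Schur complement formula gives

$$
g(z):=e_\star^\top(A^\top A+mzI)^{-1}e_\star=\{nF(z)+mz\}^{-1}. \tag{2.3}
$$

We estimate $g(z)$ in three steps.

First, draw independent Poisson variables $n_1,n_2$ with mean $n/4$ and $N_1,N_2$ with mean $N/4$. Take disjoint target subsamples $\mathcal T_1,\mathcal T_2$ of sizes $n_1,n_2$. Take disjoint source subsamples $\mathcal I_1,\mathcal I_2$ of sizes $N_1,N_2$.

Second, give every observation an independent weight $w=2e^{\mathrm i\phi}$, where $\phi$ has density $(1+\cos\phi)/(2\pi)$ on $[-\pi,\pi]$. These weights satisfy

$$
Ew=1,\qquad Ew^d=0\quad(d\ge2). \tag{2.4}
$$

For $h=1,2$, form

$$
\widetilde A_h=\frac4{\sqrt n}\sum_{i\in\mathcal T_h}w_i(2Y_i-1)X_ie_\star^\top+\frac4{\sqrt m}\sum_{i\in\mathcal I_h}w_i^*X_i^*e_{Y_i^*}^\top. \tag{2.5}
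$$

Third, compute $e_\star^\top(\widetilde A_1^\top\widetilde A_2+mzI)^{-1}e_\star$, with the ordinary transpose and no conjugation. Let $\widehat g(z)$ be its average over $K$ independent draws of the weights, with the subsamples held fixed. Define

$$
\widehat F(z)=n^{-1}\operatorname{Re}\{1/\widehat g(z)-mz\}.
$$

If the subsamples do not fit into the data, or if an inverse does not exist, set $\widehat F(z)=0$.

The use of complex noise to remove bias goes back to Stefanski (1989), who treated Gaussian errors. Property (2.4) has the same effect for any distribution with finite moments.

**Theorem 1.** *Assume (C2) and $1\le K<p$. For each $\varepsilon\in(0,1)$, there is a constant $C_1=C_1(\tau,\varepsilon)\ge1$ with the following property. Suppose $n\wedge m\ge C_1\sqrt p$, and put $z_0=C_1s$. Then there is an event $\mathcal E$ with $P(\mathcal E)\ge1-\varepsilon$ such that, for every $z\ge z_0/2$,*

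$$
E\big\{|\widehat F(z)-F(z)|\mathbf 1_{\mathcal E}\big\}\le\frac{\varepsilon}{\sqrt K}\Big\{F(z)+\frac{mz}{n}\Big\}.
$$

The proof is given in Appendix B. The theorem moves the usable penalty from $p/m$ down to order $\sqrt{pK}/m$. It also gains a factor $K^{-1/2}$ in accuracy. We next spend this accuracy on a further reduction of the penalty.

### 2.3. Extrapolating the Residual Curve

Let $\omega=\tau^6/(\tau^6+z_0)$. For an integer $\ell\ge1$, take the nodes $z_l=z_0\{1-l/(2\ell)\}$ with $1\le l\le\ell$. Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and define

$$
f(x)=T_\ell\Big(1-\frac{2x}{\omega(x+z_0)}\Big)\prod_{l=1}^{\ell}\frac{z_l(x+z_0)}{z_0(x+z_l)} .
$$

For $0<z\le z_0/4$, define coefficients $b_1,\dots,b_\ell$ by the partial fraction expansion

$$
\frac z{x+z}\Big\{1-\frac{f(x)}{f(-z)}\Big\}=\sum_{l=1}^\ell b_l\frac{z_l}{x+z_l}. \tag{2.6}
$$

The extrapolated estimator is $\widehat F_\ell(z)=\sum_lb_l\widehat F(z_l)$. Write $F_\ell(z)=\sum_lb_lF(z_l)$ for its population version.

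**Theorem 2.** *Assume (C1)–(C3) and the setting of Theorem 1. For $\ell\ge1$ and $0<z\le z_0/4$,*

$$
|F_\ell(z)-F(z)|\le\frac{\omega z_0}{2\ell^2z}F(z),\qquad 
E\big\{|\widehat F_\ell(z)-F_\ell(z)|\mathbf 1_{\mathcal E}\big\}\le\frac{\varepsilon(160/\omega)^\ell}{\sqrt K}\Big\{F(z)+\frac{mz}n\Big\}.
$$

See Appendix C for the proof. The reachable penalty decreases as $\ell^{-2}$, while the noise grows exponentially in $\ell$. A logarithmic degree is therefore affordable, and this produces the factor $L^{-2}$ in (1.2).

### 2.4. The Test

Take $\varepsilon=\alpha/9$. If $n\wedge m<C_1\sqrt p$, never reject. Otherwise, let $\ell$ be the largest integer with $(160/\omega)^\ell\le\Lambda\vee1$, and set

$$
(z,\widehat D)=\begin{cases}\big(4\omega z_0/\ell^2,\ \widehat F_\ell(4\omega z_0/\ell^2)\big),&\ell\ge4,\\[2pt] \big(z_0,\ \widehat F(z_0)\big),&\ell<4.\end{cases}
$$

Reject the null hypothesis when $\widehat D>2t$, where $t=\tau^4R^2z+C_1\sqrt p/n$.

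**Theorem 3.** *Assume (C1)–(C3) and $R\ge1$. The test has type I error at most $\alpha$ under $H_0(R)$. It has type II error at most $\alpha$ under $H_1(\rho)$ whenever $\rho^2\ge C\Psi$.*

The proof is in Appendix D. The guarantee is nonasymptotic. The test needs $\tau$ and $R$, but no estimate of $\Sigma$ or of the rank of $\mathbb B$. Its computation consists of $K$ products of weighted matrices and at most $K(\ell+1)$ linear systems of size $K+2$.

## 3. MINIMAX OPTIMALITY

### 3.1. The Lower Bound

No test can improve on Theorem 3 by more than a constant factor.

**Theorem 4.** *For all $n,N\ge1$, $1\le K<p$ and $R\ge1$, we have $\rho_*^2\ge c\min(1,\Psi)$. The bound remains valid if both hypotheses are restricted to design (D) with $\Sigma=I$, where $\mathbb B$ has rank at most $CL$ and nonzero singular values at least $c\sqrt{s\wedge1}/L^2$.*

Appendix E gives the proof. Theorems 3 and 4 together establish (1.2). The difficulty is present even with Gaussian classes and a known covariance matrix. The two priors in the proof give the source data exactly the same distribution. They differ only in how $\theta$ is divided among the hidden singular directions of $\mathbb B$ and the complement of their span.

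Letting $R\to\infty$ shows why the head must be bounded. With no restriction on $\gamma$ or on the small singular values of $\mathbb B$, we have $\rho_*\ge c$ for all sample sizes.

### 3.2. The Required Source Sample Size

**Corollary 1.** *Consider the testing problem under (C1)–(C3). Fix $R\ge1$ and $\delta\in(0,1)$, on which constants may now depend.*

1. *If $n\ge m\ge\sqrt{pK}$, then*
$$\rho_*^2\asymp\frac{\sqrt{pK}}{m\log^2(eK)} .$$
2. *Let $p\to\infty$, with $K\ge p^\delta$ and $n\ge p^{1/2+\delta}$. Then $\rho_*\to0$ if and only if $N\ge p^{1/2-o(1)}K^{3/2}$.*
3. *If $N\le(p^{1/2}K^{3/2})^{1-\delta}$, then $\rho_*$ is bounded away from zero for every $n$. This remains true when $\mathbb B$ is known to have rank at most $C$ and nonzero singular values at least $c$, for suitable constants.*

The short proof is in Appendix F. Part 2 locates the source requirement at $p^{1/2}K^{3/2}$. For example, if $K=p^{1/2}$, the source model has about $p^{3/2}$ parameters, but $p^{5/4}$ observations suffice for testing. Part 3 shows that a larger target sample cannot make up for a shortage of source data. For bounded $K$ and $R$, formula (1.2) reduces to $\min\{1,\sqrt p/(n\wedge N)\}$, so source and target samples of comparable size are also covered.

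### 3.3. The ImageNet Example Revisited

The example of Lin et al. (2023) has $N=1{,}281{,}167$, $K=999$ and $n=15{,}000$. The table evaluates the relevant ratios for their feature extractors.

| Features | $p$ | $n^2p/N$ | $p/m$ | $s=\sqrt{pK}/m$ |
|---|---|---|---|---|
| ResNet, InceptionV3 | 2048 | $3.6\times10^5$ | 1.60 | 1.12 |
| VGG | 4096 | $7.2\times10^5$ | 3.20 | 1.58 |

The earlier theory needs the third column to be small. Accurate estimation of the class means needs the fourth to be small. The last column is close to one, so these dimensions fall in the range where uncertainty about the source dominates (1.2). This is only a comparison of orders of magnitude. We have not analyzed the data or checked (C1)–(C3) for them.

## 4. CONCLUDING REMARKS

Under (C1)–(C3), we have found the minimax rate for testing transfer learning sufficiency with any number of source classes up to the dimension. Three questions remain. First, our constants are conservative and depend on $\tau$, and the logarithmic gain is an asymptotic one. A practical version needs a data-driven critical value. Second, (C3) ties the source and target designs to one matrix $\Sigma$, so an arbitrary unknown covariate shift is not covered. Third, our lower bound uses low-rank sources in design (D). We have not determined the rate within design (G) alone, or when all $K$ nontrivial singular values of $\mathbb B$ are bounded below. Theorem 3 applies in both cases, but a faster rate may be possible.

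## REFERENCES

Cai, T. T., Chakraborty, A., and Kpotufe, S. (2026), "The Geometry of Multitask Learning: Sharp Rates for Shared Subspace Estimation," arXiv:2610.40713.

Cai, T. T. and Low, M. G. (2011), "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *The Annals of Statistics*, 39, 1012–1041.

Gao, F. and Wang, T. (2022), "Two-Sample Testing of High-Dimensional Linear Regression Coefficients via Complementary Sketching," *The Annals of Statistics*, 50, 2950–2972.

Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010), "Detection Boundary in Sparse Regression," *Electronic Journal of Statistics*, 4, 1476–1526.

Kong, W. and Valiant, G. (2018), "Estimating Learnability in the Sublinear Data Regime," in *Advances in Neural Information Processing Systems*, vol. 31.

Lan, W., Wang, H., and Tsai, C. L. (2014), "Testing Covariates in High-Dimensional Regression," *Annals of the Institute of Statistical Mathematics*, 66, 279–301.

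Last, G. and Penrose, M. (2017), *Lectures on the Poisson Process*, Cambridge University Press.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

Li, K.-C. (1991), "Sliced Inverse Regression for Dimension Reduction," *Journal of the American Statistical Association*, 86, 316–327.

Lin, Z., Gao, Y., Wang, F., and Wang, H. (2023), "Testing Sufficiency for Transfer Learning," arXiv:2304.05636.

Lu, J. (2026), "Optimal Linear Functional Estimation for Proportionally High-Dimensional Linear Models," arXiv:2610.06875.

Stefanski, L. A. (1989), "Unbiased Estimation of a Nonlinear Function of a Normal Mean with Application to Measurement Error Models," *Communications in Statistics: Theory and Methods*, 18, 4335–4358.

Thépaut, S. and Verzelen, N. (2021), "Optimal Estimation of Schatten Norms of a Rectangular Matrix," arXiv:2111.13551.

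Tripuraneni, N., Jin, C., and Jordan, M. I. (2021), "Provable Meta-Learning of Linear Representations," in *International Conference on Machine Learning*.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Verzelen, N. and Gassiat, E. (2018), "Adaptive Estimation of High-Dimensional Signal-to-Noise Ratios," *Bernoulli*, 24, 3683–3710.

Wu, Y. and Yang, P. (2019), "Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen," *The Annals of Statistics*, 47, 857–883.

## APPENDIX

For a random variable $U$, write $\|U\|_q=(E|U|^q)^{1/q}$. We use three standard facts.

**(F1)** Let $W$ be a random $d_1\times d_2$ matrix such that $\|u^\top Wv\|_{\psi_2}\le\sigma$ for all real unit vectors $u,v$. Then $(E\|W\|^q)^{1/q}\le C\sigma(\sqrt{d_1}+\sqrt{d_2}+\sqrt q)$ for $q\ge1$. This is the net argument of Vershynin (2018, Section 4.4). Complex matrices are handled through their real and imaginary parts.

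**(F2)** If $W$ is a $p\times K$ standard Gaussian matrix with $K\le p$, then $E\|W^\top W-pI\|\le C\sqrt{pK}$ (Vershynin, 2018, Theorem 4.6.1).

**(F3)** If $U$ is a square-integrable function of a Poisson process with intensity $\nu$, then $\operatorname{var}(U)\le E\int|D_xU|^2\,d\nu(x)$. Here $D_xU$ is the change in $U$ caused by adding the point $x$ (Last and Penrose, 2017, Theorem 18.7).

### Appendix A. Proof of Proposition 1

In design (D), Bayes' formula gives (2.1). We have $M=\Sigma\mathbb B$ and $\mu=\Sigma\theta/2$, and (C2) is immediate.

Consider design (G), with constants depending on $\tau_0$. Write $\pi_k(x)=P(Y^*=k\mid X^*=x)$. Since $\sum_j\beta_j=0$, the inequality of arithmetic and geometric means gives

$$(K+1)\pi_k(x)\le Ce^{x^\top\beta_k}.$$

Jensen's inequality gives

$$E\log\pi_k(X^*)\ge-\tau_0-\log\sum_jEe^{a_j+X^{*\top}\beta_j}\ge-\log(K+1)-C.$$

It follows that $E\pi_k\asymp(K+1)^{-1}$. Applying Jensen's inequality again yields $E(\pi_j\pi_k)\ge c(K+1)^{-2}$. The conditional density of $X^*$ in class $k$ is therefore at most $C$ times the density of $N(\Sigma\beta_k,\Sigma)$. This proves (C2).

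Let $W=\operatorname{diag}(\pi)-\pi\pi^\top$, and let $\iota$ be the vector of ones. Gaussian integration by parts gives $M=(K+1)\Sigma\mathbb B\,EW$. Since $\mathbb B\iota=0$, we may take

$$H=(K+1)EW+\iota\iota^\top/(K+1).$$

We have $W\iota=0$, $W\preceq\operatorname{diag}(\pi)$, and $v^\top Wv=\frac12\sum_{j,k}\pi_j\pi_k(v_j-v_k)^2$. The bounds above thus imply $cI\preceq H\preceq CI$.

Integration by parts also gives $\mu=\kappa\Sigma\theta$, with $\kappa=\frac12E\operatorname{sech}^2(X^\top\theta/2)\in[c,1/2]$. This proves (C3). ∎

### Appendix B. Proof of Theorem 1

In this appendix, $C$ depends only on $\tau$, and not on $C_1$. Extend both samples to infinite independent sequences, so that (2.5) is always defined. The subsamples fit into the observed data except on an event of probability at most $2e^{-(n\wedge m)/6}$.

Write $\widetilde A_h=\sum_iw_i\Xi_i$, where $\Xi_i=c_{k_i}V_ie_{k_i}^\top$. Here $k_i$ is the column of observation $i$, and $V_i$ is $(2Y_i-1)X_i$ or $X_i^*$. The constant $c_k$ is $4/\sqrt n$ for the target column and $4/\sqrt m$ otherwise. For $h=1,2$, the points $\Xi_i$ form independent Poisson processes with a common intensity $\nu$. With $\langle\Gamma,\Xi\rangle=\operatorname{tr}(\Gamma^\top\Xi)$, the definition of $A$ and (C2) give

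$$
\int\Xi\,d\nu=A,\qquad\int|\langle\Gamma,\Xi\rangle|^2d\nu\le C\|\Gamma\|_F^2 \tag{B.1}
$$

for every complex matrix $\Gamma$. Put $\xi_h=\widetilde A_h-A$, $J=1+\lceil\log(K+2)\rceil$ and $q=4J$.

**Step 1. Exact centering.** A joint cumulant of order $d$ of the entries of the compound Poisson sum $\widetilde A_h$ equals $Ew^d$ times the $\nu$-integral of the corresponding product of entries of $\Xi$. By (2.4), it vanishes for $d\ge2$. Hence every polynomial $P$ in the entries, not involving their conjugates, satisfies

$$
EP(\widetilde A_1,\widetilde A_2)=P(A,A). \tag{B.2}
$$

**Step 2. Norm bounds.** We first show that, for a fixed real orthogonal projection $\Pi$ of rank $r$,

$$
\big\|\,\|\Pi\xi_h\|\,\big\|_q\le C(\sqrt r+\sqrt K). \tag{B.3}
$$

By Jensen's inequality, we may replace $\xi_h$ by its difference with an independent copy. That difference has the law of $\sum_i\epsilon_iw_i\Xi_i$, with independent uniform signs $\epsilon_i$ and intensity $2\nu$. Let $n_k'$ be the number of its points in column $k$, and let $S=\max_kc_k^2n_k'$.

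Given the columns and weights, the vectors $\epsilon_iV_i$ are independent, centered and sub-Gaussian. Thus (F1) applies with $\sigma=C\sqrt S$. A Poisson variable with mean $\lambda$ has $L^q$ norm at most $C(\lambda+q)$. Since $(K+2)^{1/q}\le e$, Condition (C2) gives

$$\|S\|_q\le C\{1+q/(n\wedge m)\}\le C.$$

Here we used $q\le C\sqrt K\le C\sqrt p$. This proves (B.3).

Let $\Pi_1$ project onto the span of the real and imaginary parts of the columns of $\xi_1$. It has rank at most $2(K+2)$ and is independent of $\xi_2$. Also $\|\xi_1^\top\xi_2\|\le\|\xi_1\|\,\|\Pi_1\xi_2\|$. Conditioning on $\xi_1$ and applying (B.3) twice gives

$$\big\|\,\|\xi_1^\top\xi_2\|\,\big\|_q\le C\sqrt{pK}.$$

Let $\Pi_A$ project onto the column space of $A$, and put $\zeta=C_1\sqrt{pK}/2$. Define

$$
\Omega=\frac{\|\Pi_A\xi_1\|+\|\Pi_A\xi_2\|}{\sqrt\zeta}+\frac{\|\xi_1^\top\xi_2\|}{\zeta},\qquad \Omega'=\frac1{\sqrt\zeta}+\frac{\|\xi_1\|+\|\xi_2\|}{\zeta}.
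$$

Since $K\le p$, the preceding bounds show that

$$
\|\Omega\|_q\le\delta,\qquad\|\Omega'\|_q\le\delta/\sqrt K,\qquad\text{where }\delta=C/\sqrt{C_1}. \tag{B.4}
$$

We take $C_1$ large enough that $3\delta\le e^{-1}$.

**Step 3. The terms of the Neumann series.** Fix $z\ge z_0/2$, so that $mz\ge\zeta$. Define

$$
G=(A^\top A+mzI)^{-1},\qquad\Delta=G^{1/2}(\widetilde A_1^\top\widetilde A_2-A^\top A)G^{1/2},\qquad v=G^{1/2}e_\star/\sqrt{g(z)} .
$$

Then $\|v\|=1$, $\|AG^{1/2}\|\le1$ and $\|G^{1/2}\|\le\zeta^{-1/2}$. Consequently $\|\Delta\|\le\Omega$.

For $1\le d\le J$, let $P_d=v^\top\Delta^dv$, and let $\bar P_d$ be its expectation over the weights given the unweighted points. By (B.2), $E\bar P_d=0$.

Now add a point $\Xi$ to process $h$, and expand $P_d$ in powers of the new weight. By (2.4), only the linear term survives the expectation. Therefore

$$D_\Xi\bar P_d=E_w\langle\Gamma_h,\Xi\rangle,$$

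where $\Gamma_h$ is the gradient of $P_d$ with respect to $\widetilde A_h$. For $h=1$,

$$
\langle\Gamma_1,\Xi\rangle=\sum_{j=0}^{d-1}v^\top\Delta^jG^{1/2}\,\Xi^\top\widetilde A_2G^{1/2}\Delta^{d-1-j}v .
$$

Thus $\Gamma_1$ is a sum of $d$ matrices of rank one, and $\|\Gamma_1\|_F\le d\,\Omega^{d-1}\Omega'$. The same bound holds for $\Gamma_2$. By (F3), (B.1), (B.4) and the Cauchy–Schwarz inequality,

$$
E|\bar P_d|^2\le Cd^2E(\Omega^{2d-2}\Omega'^2)\le Cd^2\delta^{2d}/K .
$$

Let $\widehat P_d$ be the average of $P_d$ over the $K$ draws of the weights. These draws are conditionally independent with mean $\bar P_d$. Hence

$$
E|\widehat P_d|^2\le E|\bar P_d|^2+K^{-1}E\Omega^{2d}\le Cd^2\delta^{2d}/K. \tag{B.5}
$$

**Step 4. Conclusion.** Let $\mathcal E$ be the event that the subsamples fit and that $\Omega\le1/3$ for all $K$ draws. It does not depend on $z$. By Markov's inequality,

$$P(\mathcal E^c)\le2e^{-C_1/6}+K(3\delta)^q\le2e^{-C_1/6}+3\delta .$$

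On $\mathcal E$, the ratio $\widehat g(z)/g(z)$ is the average of $v^\top(I+\Delta)^{-1}v$. Write it as $1+\eta$, so that $|\eta|\le1/2$. The difference between $\eta$ and $\sum_{d=1}^{J-1}(-1)^d\widehat P_d$ is at most the average of $\frac32\Omega^J$. By (B.5) and $\delta^J\le\delta/K$, we obtain

$$E(|\eta|\mathbf 1_{\mathcal E})\le C\delta/\sqrt K.$$

Finally, (2.3) gives $|\widehat F(z)-F(z)|\le2|\eta|\{F(z)+mz/n\}$ on $\mathcal E$. Taking $C_1$ sufficiently large proves the theorem. ∎

### Appendix C. Proof of Theorem 2

By (C1) and (C3), the spectrum of $MM^\top$ lies in $[0,\tau^6]$. Hence

$$F(z)=\int\frac z{x+z}\,d\varsigma(x)$$

for a positive measure $\varsigma$ on this interval.

**Step 1. The bias.** On $[0,\tau^6]$, the argument of $T_\ell$ lies in $[-1,1]$. Each factor of the product in $f$ lies in $(0,1]$, because $z_l\le z_0$. Thus $|f|\le1$ on this interval.

At $x=-z$, each factor of the product is at least one. Moreover, $T_\ell(1+y)\ge1+\ell^2y$ for $y\ge0$. Therefore

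$$f(-z)\ge1+2\ell^2z/(\omega z_0).$$

The function $Q(x)=(x+z_0)^\ell T_\ell\big(1-2x/\{\omega(x+z_0)\}\big)$ is a polynomial of degree at most $\ell$. The left side of (2.6) therefore vanishes at infinity and has at most simple poles, located at the points $-z_l$. This justifies (2.6). Integrating it against $\varsigma$ gives $|F_\ell(z)-F(z)|\le F(z)/f(-z)$, which proves the first claim.

**Step 2. The noise.** Since $|T_\ell(y)|\le(2|y|+1)^\ell$, we have $|Q(-z_l)|\le(7z_0/\omega)^\ell$. The nodes are equally spaced, so

$$\prod_{j\ne l}|z_j-z_l|=\{z_0/(2\ell)\}^{\ell-1}(l-1)!\,(\ell-l)!.$$

The residues $r_l$ of $f$ at $-z_l$ thus satisfy

$$
\sum_l|r_l|\le z_0\Big(\frac7\omega\Big)^\ell\frac{(4\ell)^{\ell-1}}{(\ell-1)!}\le\frac{z_0}4\Big(\frac{28e}\omega\Big)^\ell .
$$

By (2.6),

$$|b_l|=\frac{z|r_l|}{z_l(z_l-z)f(-z)}\le\frac{8z|r_l|}{z_0^2}.$$

Hence $\sum_l|b_l|\le(z/z_0)(160/\omega)^\ell$.

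The function $F(z)/z$ is nonincreasing, so

$$F(z_l)+mz_l/n\le(z_0/z)\{F(z)+mz/n\}.$$

The second claim follows by applying Theorem 1 at each node. ∎

### Appendix D. Proof of Theorem 3

If $n<C_1\sqrt p$, then $\Psi\ge c$. If $m<C_1\sqrt p$, then $s>\sqrt K/C_1$, so $L\le C$ and again $\Psi\ge c$. In both cases $H_1(\rho)$ is empty when $\rho^2\ge C\Psi$ with $C$ large. We may therefore assume $n\wedge m\ge C_1\sqrt p$.

Suppose $\ell\ge4$. Then $z\le z_0/4$, and the bias in Theorem 2 is at most $F(z)/8$. The choice of $\ell$ gives $(160/\omega)^\ell/\sqrt K\le\min(1,R^2n/m)$. The noise bound in Theorem 2 is thus at most $\varepsilon\{F(z)+t\}$.

Suppose instead $\ell<4$. Theorem 1 gives the same noise bound with no bias, because $mz_0/(n\sqrt K)=C_1\sqrt p/n$.

In either case, Markov's inequality shows that

$$
|\widehat D-F(z)|\le\{F(z)+t\}/4
$$

with probability at least $1-9\varepsilon=1-\alpha$. We now use (2.2). Under $H_0(R)$, we have $F(z)\le t$, and hence $\widehat D\le3t/2$. Under $H_1(\rho)$ with $\rho^2\ge4\tau^4t$, we have $F(z)\ge4t$, and hence $\widehat D>2t$.

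It remains to compare $t$ with $\Psi$. Since $\log(160/\omega)\le C\log(e+s)$, we have $\ell+1\ge cL$. Also $\omega z_0\le C(s\wedge1)$. These bounds give $t\le C\Psi$ when $\ell\ge4$.

When $\ell<4$, we have $L\le C$. If $s\le1$, then again $t\le C\Psi$. If $s>1$, then $\Psi\ge c$, and the alternative is empty as before. ∎

### Appendix E. Proof of Theorem 4

We work in design (D) with $\Sigma=I$, so that $\mathbb B=M$ and $\theta=2\mu$. Conditions (C1)–(C3) hold whenever $\|M\|\le1$ and $\|\mu\|\le1$.

We use the following consequence of Pinsker's inequality. If the eigenvalues $\lambda_i'$ of $\Phi_0^{-1}\Phi_1-I$ lie in $[-1/2,1/2]$, then

$$
\operatorname{TV}\{N(0,\Phi_0),N(0,\Phi_1)\}\le\Big(\sum_i\lambda_i'^2\Big)^{1/2}. \tag{E.1}
$$

**Step 1. Reductions.** The target data reduce by sufficiency to $Z=\sqrt n\,\mu+N(0,I_p)$. Take $M=0$, and compare $\mu=0$ with $\mu\sim N(0,\eta I/p)$, where $\eta=c\min(1,\sqrt p/n)$. For small $c$, (E.1) bounds the total variation by $0.01$. Also $c'\eta\le\|\mu\|^2\le1$ with probability at least $0.99$, for a constant $c'>0$. This gives $\rho_*^2\ge c\min(1,\sqrt p/n)$.

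It remains to prove $\rho_*^2\ge c\min\{1,R^2(s\wedge1)/L^2\}$. We may assume $m\ge\sqrt p$. Indeed, if $m<\sqrt p$, increase $N$ until $\sqrt p\le m\le2\sqrt p$. This can only decrease $\rho_*$, and both $L$ and $s\wedge1$ are of constant order before and after the change.

By Bernstein's inequality, there is an integer $m_1$ with $m\le m_1\le Cm$ such that no class has more than $m_1$ observations, except with probability $0.01$. At this cost, we give the statistician exactly $m_1$ observations from each class.

Let $O\in\mathbb R^{(K+1)\times K}$ have orthonormal columns orthogonal to the vector of ones. Write $M=SO^\top/\sqrt{m_1}$ with $S\in\mathbb R^{p\times K}$. The source data then reduce by sufficiency to

$$\mathbb Z=S+W,$$

where $W$ is a standard Gaussian matrix.

**Step 2. Matching moments.** Put $r=\min\{\lceil L\rceil,\lfloor(K+1)/2\rfloor\}$. Take the nodes $x_j=j^2/r^2$ for $1\le j<r$, and $x_r=1/(2r^2)$. Define

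$$d_0=1,\qquad d_j=-\prod_{1\le i\le r,\ i\ne j}\frac{x_i}{x_i-x_j}\quad(1\le j\le r).$$

Lagrange interpolation at zero gives

$$
\sum_{j=0}^rd_j=0,\qquad\sum_{j=1}^rd_jx_j^k=0\quad(1\le k<r). \tag{E.2}
$$

For $1\le j<r$, direct calculation gives

$$
|d_j|=\frac1{2j^2-1}\cdot\frac{2\{(r-1)!\}^2}{(r-1-j)!\,(r-1+j)!}\le\frac2{2j^2-1}.
$$

Together with the first identity in (E.2), this yields

$$\sum_{j\ge1}|d_j|\le7,\qquad\sum_{j\ge1}|d_j|/x_j\le14r^2.$$

**Step 3. The priors.** We shall choose a small constant $c_0$, then a large constant $C_3\ge2$, and finally a small constant $c_1\le1/C_3$. Define

$$
b=\min(m_1,\sqrt{pK}),\qquad\lambda=\frac{c_0b}{pK},\qquad\lambda_j=\lambda x_j,\qquad\eta=c_1\min\Big\{1,\frac{R^2(s\wedge1)}{L^2}\Big\}.
$$

Note that $b/m_1\asymp s\wedge1$. For $U=(u_1,\dots,u_r)\in\mathbb R^{p\times r}$ and $V=(v_1,\dots,v_r)\in\mathbb R^{K\times r}$, let

$$
S=\sum_{j=1}^r\sqrt{\lambda_j}\,u_jv_j^\top .
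$$

Under both hypotheses, give $(U,V)$ the prior density proportional to

$$
\mathbf 1\{\|S\|^2\le b\}\exp\Big\{\frac12\|S\|_F^2-\frac12\sum_{j=1}^r\big(\|u_j\|^2+(1+p\lambda_j)\|v_j\|^2\big)\Big\}. \tag{E.3}
$$

This is a proper prior, because $\|S\|_F^2\le rb$ on its support. It also ensures $\|M\|\le1$.

Let $u_0\sim N(0,I_p)$ be independent of $(U,V)$. Under prior $h\in\{0,1\}$, set

$$
\mu=p^{-1/2}\sum_{j=0}^rt_{hj}u_j,
$$

where

$$
t_{00}=0,\qquad t_{0j}^2=C_3\eta|d_j|\ \ (j\ge1),\qquad t_{1j}^2=t_{0j}^2+\eta d_j\ \ (j\ge0).
$$

The marginal law of $\mathbb Z$ is the same under both priors.

**Step 4. The posterior.** Let $\Pi_S$ project onto the column space of $S$. For every $S$ in the support of the prior,

$$
\|\mathbb Z^\top\mathbb Z-pI\|\le\|W^\top W-pI\|+2\sqrt b\,\|\Pi_SW\|+b .
$$

By (F1), (F2) and $b\le\sqrt{pK}\le p$, there is an absolute constant $C_2$ such that the event

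$$\mathcal Z=\{\|\mathbb Z^\top\mathbb Z-pI\|\le C_2\sqrt{pK}\}$$

has probability at least $0.99$. For $c_0$ small enough,

$$
\varpi:=\lambda C_2\sqrt{pK}\le(e+s)^{-1}. \tag{E.4}
$$

Fix $\mathbb Z\in\mathcal Z$, so that $\|\mathbb Z\|^2\le Cp$. The likelihood is proportional to $\exp(\langle\mathbb Z,S\rangle-\|S\|_F^2/2)$. Its quadratic term cancels the first term in the exponent of (E.3). Completing the square shows that the posterior is a Gaussian law $\mathbb Q$ conditioned on $\{\|S\|^2\le b\}$. Under $\mathbb Q$, the pairs $(u_j,v_j)$ are independent, and

$$
v_j\sim N\Big(0,\{I-\lambda_j(\mathbb Z^\top\mathbb Z-pI)\}^{-1}\Big),\qquad u_j\mid v_j\sim N\big(\sqrt{\lambda_j}\,\mathbb Zv_j,\ I_p\big). \tag{E.5}
$$

By (E.4), the covariance matrix of $v_j$ has its spectrum in $[2/3,2]$.

By (F1), with $\mathbb Q$-probability at least $0.99$,

$$\|V\|^2\le CK,\qquad\|U\|^2\le C(\lambda pK+p)\le Cp.$$

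Here $C$ does not depend on the small constant $c_0$. On this event, $\|S\|^2\le C\lambda pK=Cc_0b\le b$, provided $c_0$ is small enough. We now fix $c_0$. For every $\mathbb Z\in\mathcal Z$, the posterior is then within $0.01$ of $\mathbb Q$ in total variation.

**Step 5. The two data laws are close.** Under $\mathbb Q$, formula (E.5) shows that $Z$ is centered Gaussian with covariance matrix

$$
\Phi_h=\Big(1+\frac np\sum_{j=0}^rt_{hj}^2\Big)I+\frac np\,\mathbb Z\,\psi_h(\mathbb Z^\top\mathbb Z-pI)\,\mathbb Z^\top,\qquad\psi_h(x)=\sum_{j=1}^r\frac{t_{hj}^2\lambda_j}{1-\lambda_jx}.
$$

By (E.2), the multiples of the identity agree for $h=0$ and $h=1$. Expanding the geometric series and using (E.2) again, we obtain, for $|x|\le C_2\sqrt{pK}$,

$$
|\psi_1(x)-\psi_0(x)|=\eta\,\Big|\sum_{j=1}^rd_j\frac{\lambda_j(\lambda_jx)^{r-1}}{1-\lambda_jx}\Big|\le\varpi^{r-1}\frac{\psi_0(x)}{C_3}\le14\,\varpi^{r-1}\eta\lambda .
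$$

The matrices $\Phi_0$ and $\Phi_1$ share the eigenvectors of $\mathbb Z\mathbb Z^\top$. Hence $\Phi_0^{-1}\Phi_1-I$ has at most $K$ nonzero eigenvalues, each bounded in absolute value by $\varpi^{r-1}\min(C_3^{-1},Cn\eta\lambda)$.

We have $\lambda\sqrt K\le p^{-1/2}$ and $\eta\le R^2s/C_3$. By (E.1), the total variation between the two Gaussian laws is at most

$$
\frac{C\varpi^{r-1}}{C_3}\min\Big(\sqrt K,\frac{R^2ns}{\sqrt p}\Big)=\frac{C\varpi^{r-1}\Lambda}{C_3}.
$$

If $r=\lceil L\rceil$, then (E.4) gives $\varpi^{r-1}\Lambda\le1$. Otherwise $r\ge K/2$, and $\varpi^{r-1}\Lambda\le\sqrt K\,e^{1-K/2}\le2$. We fix $C_3$ so that the displayed bound is at most $0.01$.

Adding the errors from Step 4, the laws of $(\mathbb Z,Z)$ under the two priors are within $0.04$ in total variation.

**Step 6. The priors satisfy the hypotheses.** We continue to work under $\mathbb Q$. Since $E\|u_j\|^2\le Cp$, we have $E\|\mu\|^2\le CC_3\eta$. Thus $\|\mu\|\le1$ with probability at least $0.99$ when $c_1$ is small.

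Let $\delta_j$ be the distance from $v_j$ to the span of the other columns of $V$. Then $\delta_j^2$ stochastically dominates $\frac23\chi^2_{K-r+1}$, and $K-r+1\ge K/2$. We use the bound $P(\chi_d^2\le yd)\le(ey)^{d/2}$ and a union bound. They show that $\min_j\delta_j^2\ge cK$ with probability at least $0.99$. The same argument bounds the corresponding squared distances for $U$ below by $cp$.

The diagonal entries of $(V^\top V)^{-1}$ are $\delta_j^{-2}$. On the two events just described, the smallest squared singular values of $V$ and $U$ are therefore at least $cK/r$ and $cp/r$. It follows that $M$ has rank $r$, and that its nonzero squared singular values are at least

$$\frac{c\lambda pK}{m_1r^4}\ge\frac{c(s\wedge1)}{L^4}.$$

This verifies the restrictions stated in the theorem.

Under prior $0$, put $y_j=t_{0j}/\sqrt{p\lambda_j}$ and $\gamma=\sqrt{m_1}\,OV(V^\top V)^{-1}y$. Then

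$$M\gamma=\mu,\qquad\|\gamma\|^2=m_1\,y^\top(V^\top V)^{-1}y.$$

Changing the signs of the columns of $V$ preserves both its law and the distances $\delta_j$. Averaging over independent signs replaces the quadratic form by $\sum_jy_j^2/\delta_j^2$. By Markov's inequality, outside a further event of probability $0.01$,

$$
\|\gamma\|^2\le\frac{Cm_1}{pK\lambda}\sum_{j=1}^r\frac{t_{0j}^2}{x_j}\le\frac{CC_3\eta r^2}{s\wedge1}\le\frac{R^2}4 .
$$

The last inequality holds for small $c_1$, because $r\le2L$. Since $\theta=\mathbb B(2\gamma)$, the hypothesis $H_0(R)$ holds.

Under prior $1$, we have $t_{10}^2=\eta$, and $u_0$ is independent of $U$. The squared distance from $\mu$ to the span of $U$ is thus distributed as $\eta\chi^2_{p-r}/p$. This span contains $\mathcal S(\mathbb B)$, and $r\le p/2$. Hence $H_1(\rho)$ holds with $\rho^2=c\eta$, with probability at least $0.99$.

Including the errors from Step 4, each prior gives probability at least $0.9$ to its hypothesis within the restricted class. By Steps 1 and 5, the two maximal error probabilities of any test sum to at least

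$$1-0.04-2(0.1)-2(0.01)>1/2\ge2\alpha .$$

Therefore $\rho_*^2\ge c\eta$, which completes the proof. ∎

### Appendix F. Proof of Corollary 1

In part 1, we have $s\le1$, $\Lambda=\sqrt K$ and $L\asymp\log(eK)$. Also $\sqrt p/n\le s/\sqrt K\le Cs/L^2$. The claim follows from (1.2).

In part 2, $\sqrt p/n\to0$, and the stated condition on $N$ is equivalent to $\log(e+s)=o(\log p)$. Along any subsequence with $s\le p^{-\delta/2}$, this condition holds and $\Psi\to0$. Along any subsequence with $s>p^{-\delta/2}$, we have

$$p^{\delta/2}\le\Lambda=\min(\sqrt K,R^2ns/\sqrt p)\le\sqrt p.$$

Hence $L\asymp1+\log p/\log(e+s)$. It follows that $(s\wedge1)/L^2\to0$ exactly when $\log(e+s)=o(\log p)$.

In part 3, $s\ge(p^{1/2}K^{3/2})^\delta\ge K^{2\delta}$. Thus $s\ge1$ and $L\le1+1/(4\delta)$, and Theorem 4 gives both statements. ∎
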